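\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dl}{\delta}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A short convergence proof for an iterative method for
Fredholm integral equations of the first kind}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Indratno
and Ramm for the iteration
\[
u_n^\dl=qu_{n-1}^\dl+(1-q)(K^*K+a_nI)^{-1}K^*f_\dl,\quad
u_0^\dl=0,\quad a_n=\alpha_0q^n,
\]
where $0<q<1$, $\alpha_0>0$, and the operators are replaced by
approximations whose accuracy is tied to $a_n$. If $Ku=f$ is solvable,
$\|f_\dl-f\|\le\dl$, and their accuracy conditions hold, then the
iterate selected by their stopping rule tends to the minimal-norm
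solution as $\dl\to0$. The proof rests on one coercivity inequality
and on geometric sums. It uses no spectral theory.
\end{abstract}

\section{Introduction}
Let $D$ be a bounded closed interval, let $k$ be a smooth kernel, and
consider the equation
\begin{equation}\label{eq}
(Ku)(x):=\int_Dk(x,s)u(s)\,ds=f(x),\quad x\in D,
\end{equation}
in $H=L^2(D)$. The operator $K$ is compact, and \eqref{eq} has to be
regularized when the data are noisy. Variational regularization is
treated in \cite{M}, and the Dynamical Systems Method (DSM) in
\cite{R07}. A discrepancy principle for the DSM is given in
\cite{R06}, and a discrete version of the method and of this principle
in \cite{IRa}.

In \cite{IR} Indratno and Ramm replace $T:=K^*K$, $Q:=KK^*$ and $K^*$
by finite-rank operators $T^{(m)}$, $Q^{(m)}$ and $K_m^*$, and let the
index $m=m_n$ vary with the step $n$. With the notation
\[
T_{a,m}:=T^{(m)}+aI,\quad Q_{a,m}:=Q^{(m)}+aI,\quad a_n:=\alpha_0q^n,
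\]
where $\alpha_0>0$ and $q\in(0,1)$ are fixed, their scheme is
\begin{equation}\label{it}
u_n^\dl=qu_{n-1}^\dl+(1-q)T_{a_n,m_n}^{-1}K_{m_n}^*f_\dl,
\quad u_0^\dl=0.
\end{equation}
Their main result \cite[Theorem 3.7]{IR} says that, under the accuracy
conditions \eqref{cT} and \eqref{cQ} below, the iterate chosen by rule
\eqref{rule} converges to the minimal-norm solution of the solvable
equation \eqref{eq}.

The proof in \cite{IR}, the only one known to us, takes thirteen
lemmas and an auxiliary theorem. It compares $u_n^\dl$ with two
noise-free iterations, and it uses the spectral theorem, the polar
decomposition, a Neumann series and a limit lemma for weighted means.
The related results in \cite{IRa} and \cite{IRb} are proved along the
same lines. Three changes make these tools unnecessary.
\begin{itemize}
\item[(i)] All bounds for inverses come from one inequality, applied
directly to the approximate operators.
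\item[(ii)] The noise, the discretization error and the regularization
error are read off from one identity. No auxiliary iteration is
introduced.
\item[(iii)] The discrepancy is a sum of nonnegative terms, and its
first term alone forces the stopping index to tend to infinity when
$f\ne0$. This replaces the spectral argument of
\cite[Lemmas 3.5, 3.6]{IR}.
\end{itemize}

Several ingredients are borrowed, although each is proved here. The
bounds in Lemma~\ref{inv} are those of \cite[Lemmas 2.2, 3.2]{IR}; we
obtain them by the coercivity argument of Lax and Milgram \cite{LM}.
Comparing the solution with an element $K^*z$ is the device of
approximate source conditions; see \cite{B}, \cite{HDK} and, for
discretized problems, \cite{H}. Tikhonov's equation with a
non-selfadjoint approximation of $T$ was studied earlier in \cite{NS}.
From \cite{IR} we keep the weighted-sum form of \eqref{it}, the
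criterion \eqref{apr}, and the upper bound for the discrepancy together
with its use at the last step before stopping. The noise terms are
summed as in \cite[Lemma 2.11]{IRb}.

In what follows $H$ may be any real or complex Hilbert space, and $K$,
$T^{(m)}$, $Q^{(m)}$, $K_m^*$ may be any bounded linear operators on
$H$. In particular, $T^{(m)}$ and $Q^{(m)}$ need not be selfadjoint.
We write $\mathcal N$ for the null space and $\mathcal R$ for the
range. The standing assumptions are
\begin{equation}\label{data}
Ky=f,\quad y\perp\mathcal N(K),\quad \|f_\dl-f\|\le\dl.
\end{equation}
The theorem of Indratno and Ramm is proved in Section 3 as
Theorem~\ref{main}.

\section{Convergence of the iterations}
We first bound the error at an arbitrary step. As in \cite{IR}, the
indices $m_n$, $n\ge1$, are required to satisfy
\begin{equation}\label{cT}
\|T-T^{(m_n)}\|\le\frac{a_n}{2},\quad
\|T^{(m_n)}-K_{m_n}^*K\|\le a_n^2,\quad
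\|K_{m_n}^*-K^*\|\le\frac{\sqrt{a_n}}{2}.
\end{equation}

\begin{lem}\label{inv}
Let $a>0$, and let $A$, $S$ be bounded operators on $H$ with
$\|S-A^*A\|\le a/2$. Then $B:=S+aI$ is invertible, and
\[
\|B^{-1}\|\le\frac2a,\qquad \|B^{-1}A^*\|\le\frac1{\sqrt a}.
\]
\end{lem}
\begin{proof}
For every $x\in H$,
\[
\operatorname{Re}\la B^*x,x\ra=\operatorname{Re}\la Bx,x\ra
\ge\|Ax\|^2+\frac a2\|x\|^2\ge\sqrt a\,\|Ax\|\,\|x\|.
\]
By the Cauchy--Schwarz inequality, $\|Bx\|$ and $\|B^*x\|$ are both at
least $\frac a2\|x\|$. Hence $B$ is injective with closed and dense
range, and $\|B^{-1}\|\le2/a$. In the same way
$\|B^*x\|\ge\sqrt a\,\|Ax\|$, so
$\|B^{-1}A^*\|=\|A(B^*)^{-1}\|\le1/\sqrt a$.
\end{proof}

The recursion $x_n=qx_{n-1}+(1-q)b_n$, $x_0=0$, has the solution
\begin{equation}\label{mean}
x_n=\sum_{j=1}^nw_jb_j,\qquad
w_j=w_j^{(n)}:=(1-q)q^{n-j}=(1-q)\frac{a_n}{a_j}.
\end{equation}
The weights are positive, and
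\begin{equation}\label{sums}
\sum_{j=1}^nw_j=1-q^n,\qquad
\sum_{j=1}^nw_j\sqrt{a_j}\le2\sqrt{a_n},\qquad
\sum_{j=1}^nw_ja_j\le na_n.
\end{equation}
The middle bound holds because $(1-q)\sum_{i\ge0}q^{i/2}=1+\sqrt q\le2$.

\begin{thm}\label{error}
Assume \eqref{data} and \eqref{cT}. Then scheme \eqref{it} is well
defined, and for all $n\ge1$ and $z\in H$,
\begin{equation}\label{err}
\|u_n^\dl-y\|\le\frac{2\dl}{\sqrt{a_n}}+2\|y-K^*z\|
+2\sqrt{a_n}\,\|z\|+(2na_n+q^n)\|y\|.
\end{equation}
Consequently, $u_{n_\dl}^\dl\to y$ as $\dl\to0$ for any indices $n_\dl$
such that
\begin{equation}\label{apr}
n_\dl\to\infty,\qquad \dl/\sqrt{a_{n_\dl}}\to0.
\end{equation}
\end{thm}
\begin{proof}
Fix $j\ge1$ and write $a=a_j$, $m=m_j$, $e=f_\dl-f$. Lemma~\ref{inv}
applies with $A=K$ and $S=T^{(m)}$, so $v_j:=T_{a,m}^{-1}K_m^*f_\dl$ is
defined. We have
\begin{align*}
T_{a,m}(v_j-y)={}&K^*(e-az)\\
&+\bigl[(K_m^*-K^*)e-a(y-K^*z)+(K_m^*K-T^{(m)})y\bigr],
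\end{align*}
since both sides equal $K_m^*f_\dl-T^{(m)}y-ay$. Lemma~\ref{inv} and
\eqref{cT} give
\begin{align*}
\|v_j-y\|&\le\frac{\dl+a\|z\|}{\sqrt a}
+\frac2a\Bigl[\frac{\sqrt a}{2}\,\dl+a\|y-K^*z\|+a^2\|y\|\Bigr]\\
&=\frac{2\dl}{\sqrt{a_j}}+2\|y-K^*z\|+\sqrt{a_j}\,\|z\|+2a_j\|y\|.
\end{align*}
By \eqref{mean}, $u_n^\dl-y=\sum_{j=1}^nw_j(v_j-y)-q^ny$. Estimate
\eqref{err} now follows from \eqref{sums} and from $a_j\ge a_n$ for
$j\le n$.

If \eqref{apr} holds, then \eqref{err} yields
$\limsup_{\dl\to0}\|u_{n_\dl}^\dl-y\|\le2\|y-K^*z\|$ for each $z$. The
infimum of the right side over $z$ is zero, because
$y\in\mathcal N(K)^\perp=\overline{\mathcal R(K^*)}$.
\end{proof}

\section{The discrepancy-type stopping rule}
We now turn to the choice of $n_\dl$. Suppose in addition that
\begin{equation}\label{cQ}
\|Q-Q^{(m_n)}\|\le\frac{a_n}{2},\quad n\ge1.
\end{equation}
This covers the bound $\epsilon a_n$, $0<\epsilon\le1/2$, assumed in
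\cite{IR}. Lemma~\ref{inv} applies with $A=K^*$ and $S=Q^{(m_n)}$, so
one may define the discrepancy
\begin{equation}\label{G}
G_n=qG_{n-1}+(1-q)a_n\|Q_{a_n,m_n}^{-1}f_\dl\|,\quad G_0=0.
\end{equation}
For fixed $C>2$ and $\varepsilon\in(0,1)$, the \emph{stopping rule} of
\cite{IR} is
\begin{equation}\label{rule}
n_\dl:=\min\{n\ge1:\ G_n\le C\dl^\varepsilon\}.
\end{equation}
The further requirement $G_1\ge C\dl^\varepsilon$ made there will not
be needed.

\begin{lem}\label{disc}
Assume \eqref{data} and \eqref{cQ}, and put $c:=(1-q)/(\|Q\|+2a_1)$.
Then
\begin{equation}\label{two}
c\,a_n\|f_\dl\|\le G_n\le2\dl+2\sqrt{a_n}\,\|y\|,\quad n\ge1.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{mean}, $G_n=\sum_{j=1}^nw_ja_j\|Q_{a_j,m_j}^{-1}f_\dl\|$. The
first term is $(1-q)a_n\|Q_{a_1,m_1}^{-1}f_\dl\|$, and
$\|Q_{a_1,m_1}\|\le\|Q\|+2a_1$. This gives the lower bound. Since
$f_\dl=(f_\dl-f)+Ky$, Lemma~\ref{inv} yields
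$a_j\|Q_{a_j,m_j}^{-1}f_\dl\|\le2\dl+\sqrt{a_j}\,\|y\|$, and
\eqref{sums} gives the upper bound.
\end{proof}

We can now state and prove the main theorem.

\begin{thm}[Indratno and Ramm]\label{main}
Assume \eqref{data}, \eqref{cT} and \eqref{cQ}, and let $C>2$,
$\varepsilon\in(0,1)$. Then the index $n_\dl$ in \eqref{rule} exists
for every $\dl\in(0,1]$, and
\[
\lim_{\dl\to0}\|u_{n_\dl}^\dl-y\|=0.
\]
\end{thm}
\begin{proof}
The index exists by \eqref{two}, since $a_n\to0$ and
$2\dl<C\dl^\varepsilon$. If $y=0$, then $n_\dl=1$ by \eqref{two}, and
\eqref{err} with $z=0$ gives $\|u_1^\dl\|\le2\dl/\sqrt{a_1}\to0$.

Let $y\ne0$. Then $\|f_\dl\|\to\|f\|>0$ by \eqref{data}, and
\[
c\,a_{n_\dl}\|f_\dl\|\le G_{n_\dl}\le C\dl^\varepsilon\to0,
\]
so $n_\dl\to\infty$. For small $\dl$ we therefore have $n_\dl\ge2$, and
\[
C\dl^\varepsilon<G_{n_\dl-1}
\le2\dl^\varepsilon+2\sqrt{a_{n_\dl}/q}\;\|y\|.
\]
Hence
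\begin{equation}\label{last}
\frac{\dl}{\sqrt{a_{n_\dl}}}\le
\frac{2\|y\|}{(C-2)\sqrt q}\,\dl^{1-\varepsilon}\to0.
\end{equation}
Thus \eqref{apr} holds, and Theorem~\ref{error} completes the proof.
\end{proof}

\begin{rem}\label{endpoint}
Theorem~\ref{main} also holds for $\varepsilon=1$, a value excluded in
\cite{IR}, with the other assumptions unchanged. Only the limit in
\eqref{last} needs a new argument. For $a=a_j$ and $m=m_j$,
Lemma~\ref{inv} and \eqref{cQ} give
\[
\|Q_{a,m}^{-1}Q\|=\|I+Q_{a,m}^{-1}(Q-Q^{(m)}-aI)\|\le4.
\]
Using $f_\dl=(f_\dl-f)+K(y-K^*z)+Qz$ in the proof of Lemma~\ref{disc},
we get
\[
G_n\le2\dl+2\sqrt{a_n}\,\|y-K^*z\|+4na_n\|z\|,\quad z\in H.
\]
For small $\dl$ and $n=n_\dl-1$ the left side exceeds $C\dl$, so
\[
(C-2)\frac{\dl}{\sqrt{a_n}}\le2\|y-K^*z\|+4n\sqrt{a_n}\,\|z\|.
\]
Let $\dl\to0$, so that $n\to\infty$, and then take the infimum over
$z$. Since $a_{n_\dl}=qa_n$, we obtain $\dl/\sqrt{a_{n_\dl}}\to0$.
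\end{rem}

\section{Conclusion}
Under the hypotheses of \cite{IR}, the convergence of scheme \eqref{it}
with rule \eqref{rule} follows from the error bound \eqref{err} and the
two-sided bound \eqref{two}. Both come from Lemma~\ref{inv}, used once
with $A=K$ and once with $A=K^*$, followed by averaging with geometric
weights. The same tools cover the threshold $C\dl$ with $C>2$. The
algorithm is unchanged, and numerical experiments with it are reported
in \cite[Section 4]{IR}.

\end{document}
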